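# The Rank Profile Matrix at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank profile matrix is the sub-permutation matrix that encodes the ranks of all leading sub-matrices of a matrix. We study it for real, complex and $p$-adic matrices known only approximately. Numerical ranks are encoded by a partial alternating sign matrix, and over the reals every such matrix occurs. Our main result measures the cost of returning to a true rank profile matrix. Let $A$ be a real or complex $m\times n$ matrix with $\|A\|\le1$ and numerical rank at most $r$ at tolerance $\varepsilon$, and let $d=\min(r+1,m,n)$. A single perturbation of norm at most $12\sqrt{m+n}\,\varepsilon^{1/d}$ brings the rank of every leading sub-matrix down to at most its numerical rank. The exponent $1/d$ is optimal for all $m,n,r$. An elimination in $O(mnd)$ exact operations attains this exponent, with a larger factor that is exponential in $d$. Over a discrete valuation ring, exactly $\lceil t/d\rceil$ digits out of $t$ can be kept in the worst case. Finally, the Eckart–Young formula extends to a matrix Schubert variety if and only if its sub-permutation matrix is vexillary.

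## 1. Introduction

The entries of a matrix are often known only to some precision, as with measured data, $p$-adic integers or truncated power series. The rank is then replaced by the *numerical rank* $\operatorname{rank}_\varepsilon A$, the least rank of a matrix within distance $\varepsilon$ of $A$. It is read from the singular values, by the Eckart–Young theorem, or from the Smith form.

The *rank profile matrix* $\mathcal R_A$ of Dumas, Pernet and Sultan (2017) is a finer invariant than the rank. A sub-permutation matrix is a $0/1$ matrix with at most one $1$ in each row and column, and $\mathcal R_A$ is the unique one whose leading sub-matrices have the same ranks as those of $A$.

**Rank profiles and approximate data.** Each leading sub-matrix of $A$ can be moved by at most $\varepsilon$ so as to reach its numerical rank. These sub-matrices overlap, and the moves may conflict. We ask *how far one must move $A$ so that all its leading sub-matrices drop to their numerical ranks, or below, at the same time*.

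A conflict already appears in Dumas et al. (2017, §2.2). They observe that $\left[\begin{smallmatrix}0&2\\2&1\end{smallmatrix}\right]$ has no rank profile matrix over $\mathbb Z/4\mathbb Z$ for the spanning rank, which is the $2$-adic numerical rank. Over finite chain rings they use McCoy's rank instead, which depends only on the first digit of each entry. Their counterexample turns out to be the case $d=2$ of the family that is extremal for our question.

**Contribution with respect to the state of the art.** The question has an exact answer for sub-matrices whose corners run from north-east to south-west. Arveson (1975) treats rank zero, and the time-varying Hankel-norm approximation of Dewilde and van der Veen (1998) treats arbitrary ranks. In both cases a perturbation of size $\varepsilon$ suffices. These results do not cover arbitrary families of leading sub-matrices. General effective Łojasiewicz inequalities, such as that of Ji, Kollár and Shiffman (1992) over $\mathbb C$, give exponentially small exponents.

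Other related work concerns different questions. Odeh, Olesky and van den Driessche (1998) study entry growth in the Bruhat decomposition, and Caruso (2015) studies the $p$-adic precision of LU factors. Onn, Prasad and Vaserstein (2006) attach intersection numbers to invertible matrices over chain rings.

With $r$ a bound on the numerical rank and $d=\min(r+1,m,n)$, we obtain the following results, which to our knowledge are new except where stated.

1. The numerical ranks of the leading sub-matrices define a partial alternating sign matrix. Over $\mathbb R$ there is no other constraint (Theorem 2).
2. Over $\mathbb R$ and $\mathbb C$, for $\|A\|\le 1$, a perturbation of size $12\sqrt{m+n}\,\varepsilon^{1/d}$ always suffices (Theorem 5). The exponent is optimal (Proposition 7).
3. Over a discrete valuation ring, from precision $t$, the optimal precision in the worst case is $\lceil t/d\rceil$ (Theorem 6 and Proposition 7).
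4. One QR factorization and one Gaussian elimination reach the exponent $1/d$ in $O(mnd)$ operations, with a larger factor (Theorem 11).
5. For a prescribed rank profile matrix, the Eckart–Young formula holds exactly in the vexillary case, where it is essentially the theorem of Dewilde and van der Veen. In every other case no exponent above $1/2$ is possible (Theorem 13).

The upper bounds come from scaling the rows geometrically, as in classical perturbation bounds for Jordan blocks, and then eliminating in an orthonormal basis of the graph of the scaled matrix. To obtain a polynomial factor we choose pivots by nested volume sampling. This tool rests on a theorem of Lyons (2003), and was used by Shah and Urschel (2026, §3) to control growth in Gaussian elimination.

**Organization of the article.** Section 2 defines the numerical rank profile matrix. Section 3 states the main theorems, shows their optimality and proves the real and complex case. Section 4 gives the algorithm, and Section 5 treats valuation rings. Section 6 relates these results to matrix Schubert varieties.

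**Notations.** We write $[i]=\{1,\dots,i\}$, and $A_{\mathcal I,\mathcal J}$ for the sub-matrix on rows $\mathcal I$ and columns $\mathcal J$. A subscript $*$ stands for all indices. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. The sum of the entries of $S_{[i],[j]}$ is $\rho_S(i,j)$.

We use the standard fact that, over a field, $\mathcal R_A=R$ if and only if $A=LRU$ with $L$ lower and $U$ upper triangular, both invertible (Miller and Sturmfels, 2005, Ch. 15).

## 2. The numerical rank profile matrix

### 2.1. Definition over the real and complex numbers

For $\varepsilon\ge0$, the number $\operatorname{rank}_\varepsilon A=\min\{\operatorname{rank}B:\|A-B\|\le\varepsilon\}$ counts the singular values of $A$ that exceed $\varepsilon$.

**Definition 1.** A *partial alternating sign matrix* is a matrix in which the sum of any initial segment of a row or of a column is $0$ or $1$.

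Its entries lie in $\{0,1,-1\}$. Those without a $-1$ are the sub-permutation matrices.

**Theorem 2.** *Let $\varepsilon>0$. For every real or complex matrix $A$ there is a unique partial alternating sign matrix $S$ such that $\rho_S(i,j)=\operatorname{rank}_\varepsilon A_{[i],[j]}$ for all $i,j$. We call it the* numerical rank profile matrix *of $A$. Every partial alternating sign matrix arises in this way from a real matrix.*

*Proof.* Let $\rho(i,j)=\operatorname{rank}_\varepsilon A_{[i],[j]}$, with $\rho=0$ when $ij=0$. Necessarily
$$S_{ij}=\rho(i,j)-\rho(i-1,j)-\rho(i,j-1)+\rho(i-1,j-1).$$
The initial sums of this matrix are the increments of $\rho$. They are $0$ or $1$, since appending a row or a column raises the numerical rank by $0$ or $1$.

For the converse we scale to $\varepsilon=1$ and use an inertia argument in the manner of Parrott (1978). The matrix $H(X)=\left[\begin{smallmatrix}-I&X\\X^T&-I\end{smallmatrix}\right]$ has $\operatorname{rank}_1X$ positive eigenvalues. We choose the entries of $A$ in lexicographic order, keeping every $H(A_{[i],[j]})$ invertible.

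Let $x=A_{ij}$ be the next entry. The Schur complement of $H(A_{[i-1],[j-1]})$ in $H(A_{[i],[j]})$ is
$$\begin{bmatrix}p&x-c\\x-c&q\end{bmatrix},$$
where $p,q,c$ do not depend on $x$. Let $a$, $b$ and $g$ be the amounts by which $\rho_S$ increases from $(i-1,j-1)$ to $(i,j-1)$, $(i-1,j)$ and $(i,j)$ respectively. By induction and additivity of inertia, $p$ and $q$ are nonzero, $p>0$ exactly when $a=1$, and $q>0$ exactly when $b=1$.

Since $\max(a,b)\le g\le\min(a,b)+1$, we have $g=a+b$ or $g=1$. Taking $x=c$ gives $a+b$ positive eigenvalues, and taking $x$ large gives one. The Schur complement is invertible in both cases. ∎

### 2.2. Generalization over a discrete valuation ring

Let $\mathcal O$ be a discrete valuation ring with uniformizer $\pi$, such as $\mathbb Z_p$ or $\mathrm K[[x]]$. For $t\ge1$, let $\operatorname{rank}_{\pi^t}A$ be the least rank of a matrix congruent to $A$ modulo $\pi^t$. This is the number of invariant factors of $A$ not divisible by $\pi^t$, and also the spanning rank of $A$ over $\mathcal O/\pi^t$. The first paragraph of the proof above applies unchanged, so these ranks also define a partial alternating sign matrix.

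**Example 3.** Over $\mathbb Z_2$ with $t=2$, the matrix $\left[\begin{smallmatrix}4&2\\2&1\end{smallmatrix}\right]$ has numerical rank profile matrix $\left[\begin{smallmatrix}0&1\\1&-1\end{smallmatrix}\right]$. Modulo $4$ it is the counterexample quoted in the introduction.

## 3. How far is a true rank profile matrix?

### 3.1. The optimal bounds

**Definition 4.** A matrix $B$ of the same size as $A$, over the same field or ring, is an *$\varepsilon$-rounding* of $A$ if
$$\operatorname{rank}B_{[i],[j]}\le\operatorname{rank}_\varepsilon A_{[i],[j]}\quad\text{for all }i,j.$$
A *$\pi^t$-rounding* is defined in the same way.

The zero matrix is always a rounding, and we look for one close to $A$. A rounding at distance $\Delta$ provides a true rank profile matrix between two numerical ones:
$$\operatorname{rank}_\Delta A_{[i],[j]}\le\rho_{\mathcal R_B}(i,j)\le\operatorname{rank}_\varepsilon A_{[i],[j]}\quad\text{for all }i,j.$$

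**Theorem 5.** *Let $A$ be a real or complex $m\times n$ matrix, $\varepsilon>0$, $\operatorname{rank}_\varepsilon A\le r$ and $d=\min(r+1,m,n)$. Then $A$ has an $\varepsilon$-rounding $B$ with*
$$\|A-B\|\le12\sqrt{m+n}\;\varepsilon^{1/d}\,\|A\|^{1-1/d}.$$

**Theorem 6.** *Let $A\in\mathcal O^{m\times n}$, $t\geq1$, $\operatorname{rank}_{\pi^t}A\le r$ and $d=\min(r+1,m,n)$. Then $A$ has a $\pi^t$-rounding $B\equiv A\pmod{\pi^{\lceil t/d\rceil}}$.*

One family shows the optimality of both. Let $A_d(\eta)$ be the $d\times d$ matrix whose $(i,j)$ entry is $\eta^{d+2-i-j}$ if $i+j\le d+2$, and $0$ otherwise. For instance
$$A_3(\eta)=\begin{bmatrix}\eta^3&\eta^2&\eta\\\eta^2&\eta&1\\\eta&1&0\end{bmatrix}.$$

**Proposition 7.** *Let $d=\min(r+1,m,n)$, and let $A$ be $A_d(\eta)$ padded with zeros to size $m\times n$.*

1. *For $0<\eta\le\frac12$ and $\varepsilon=\eta^d$, we have $\operatorname{rank}_\varepsilon A\le r$, and every $\varepsilon$-rounding $B$ satisfies $\|A-B\|\ge\frac12\varepsilon^{1/d}\|A\|^{1-1/d}$.*
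2. *For $\eta=\pi^{\lceil t/d\rceil}$, we have $\operatorname{rank}_{\pi^t}A\le r$, and no $\pi^t$-rounding is congruent to $A$ modulo $\pi^{\lceil t/d\rceil+1}$.*

*Proof.* In both cases the entry $A_{11}$ has numerical rank $0$. For $d\ge2$ the first two rows are proportional. Hence $A$ has numerical rank at most $d-1\le r$.

Let $B$ be a rounding. Then $\mathcal R_B$ has no $1$ at $(1,1)$. For $2\le i\le d$, it has at most one $1$ in $[i]\times[d+2-i]$, where $A$ has rank one.

Put $\Omega_i=[i]\times[d+1-i]$ for $i\in[d]$, and suppose that each $\Omega_i$ contains a $1$ of $\mathcal R_B$. Since $\Omega_{i-1}\cup\Omega_i\subseteq[i]\times[d+2-i]$, it is the same $1$ for every $i$. It then lies in $\Omega_1\cap\Omega_d=\{(1,1)\}$, a contradiction.

So $B$ vanishes on some $\Omega_i$, and $(A-B)_{i,d+1-i}=\eta$. This proves (2). For (1), summing over the anti-diagonals gives $\|A\|\le\sum_{k\ge0}\eta^k\le2$. ∎

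We do not know whether the factor $\sqrt{m+n}$ in Theorem 5 can be removed.

### 3.2. Ingredients of a rounding

Transposing if necessary, we assume that $d=m$ or $d=r+1$. In the real and complex cases we also scale $A$ and $\varepsilon$ so that $\|A\|\le1$, and we put $\mu=\sqrt{m+n}$.

The construction selects $s$ rows of $A$ and depends on a nonzero parameter $\eta$. We set
$$N=s+n,\qquad h_l=\max(s+1-l,\,0)\quad(l\in[N]),\qquad D=\operatorname{diag}(\eta^{-h_1},\dots,\eta^{-h_s}).$$

#### 3.2.1. Row selection

**Lemma 8.** *Let $2\varepsilon^{1/d}\le\eta\le1$. There are $s\le d$, row indices $i_1<\dots<i_s$, and a decomposition $A=CV+Z$ with $V$ of size $s\times n$, that satisfy the following, where $\mathcal I_k=\{i_1,\dots,i_k\}$.*

* (a) *$C_{ik}=0$ for $i<i_k$, the lower triangular matrix $\Gamma=C_{\mathcal I_s,*}$ is invertible, and $Z_{\mathcal I_s,*}=0$.*
* (b) *$\|V\|\le1$, $\|Z\|\le\mu\eta$ and $\|C\|\le1+\mu\eta$.*
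* (c) *$\|D\Gamma^{-1}\|\le2^{(d-1)/2}\eta^{-d}$.*

*Proof.* If $d=m$, take $V=A$, $C=I$ and $Z=0$.

Otherwise $d=r+1$. Run Gram–Schmidt on the rows of $A$ in order, storing the coefficients in $C$. If the residual of row $i$ has norm at most $\eta$, store it in $Z_{i,*}$. If not, select row $i$ and append its normalized residual to $V$. This gives (a). It also gives (b), because $V$ has orthonormal rows and so $\|C\|=\|A-Z\|$.

The rows of $\Gamma$ have norm at most $1$, and $\Gamma_{kk}>\eta$. Let $g_k$ be the norm of row $k$ of $\Gamma^{-1}$, and let $G_k^2=1+\sum_{l\le k}g_l^2$. We have
$$\Gamma_{kk}(\Gamma^{-1})_{k,*}=e_k^T-\sum_{l<k}\Gamma_{kl}(\Gamma^{-1})_{l,*}.$$
The two terms on the right are orthogonal, so Cauchy–Schwarz gives $g_k^2\le\eta^{-2}G_{k-1}^2$. By induction,
$$G_k^2\le2^k\eta^{-2k},\qquad g_k^2\le2^{k-1}\eta^{-2k}.$$
If $s\ge d$, the first $d$ selected rows give $\sigma_d(A)\ge1/G_d\ge(\eta/\sqrt2)^d>\varepsilon$, contradicting $\operatorname{rank}_\varepsilon A\le d-1$. Hence $s\le d-1$, and
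$$\|D\Gamma^{-1}\|_F^2\le\sum_{k=1}^s\eta^{-2(s+1-k)}\,2^{k-1}\eta^{-2k}\le2^{d-1}\eta^{-2d}.\qquad∎$$

In the last sum, the bound on $\Gamma^{-1}$ grows down the rows at the rate at which $D$ decreases. This cancellation is what yields the exponent $1/(r+1)$.

#### 3.2.2. Elimination

This step is valid over any field, for any decomposition satisfying (a). Let
$$M=\begin{bmatrix}DV\\I_n\end{bmatrix},$$
and let $Q$ be an invertible $N\times N$ matrix whose first $n$ columns are $MT$, with $T$ upper triangular. Then $T$ is invertible and is a sub-matrix of $Q$.

A sequence of distinct *pivots* $c_1,\dots,c_s\in[N]$ is *admissible* if $(Q^{-1})_{\mathcal J_k,[k]}$ is invertible for every $k$, where $\mathcal J_k=\{c_1,\dots,c_k\}$. In that case, let $\Phi$ be the $s\times N$ matrix whose row $k$ is the unique combination of the rows $\mathcal J_k$ of $Q^{-1}$ that begins with the $k$ entries $(0,\dots,0,1)$. Define
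$$B=CD^{-1}\Phi M,\qquad F_{kl}=\begin{cases}\eta^{h_k-h_l}\,\Phi_{kl}&\text{if }l>k,\\0&\text{otherwise,}\end{cases}\tag{1}$$
where $F$ is $s\times N$. Note that $h_k-h_l\ge1$ whenever $k\le s$ and $l>k$.

**Lemma 9.** *For admissible pivots:*

1. *The ones of $\mathcal R_B$ are at the positions $(i_k,c_k)$ with $c_k\le n$.*
2. *$B-A=CF\left[\begin{smallmatrix}V\\I_n\end{smallmatrix}\right]-Z$.*
3. *$Q_{[k],[j]}=(D\Gamma^{-1})_{[k],[k]}\,A_{\mathcal I_k,[j]}\,T_{[j],[j]}$ for $k\le s$ and $j\le n$.*

*Proof.* Let $W$ consist of the rows $c_1,\dots,c_s$ of $Q^{-1}$, in this order. Then $\Phi=LW$ with $L$ lower triangular, and $L$ is invertible because $\Phi$ has rank $s$. Since $Q^{-1}MT$ consists of the first $n$ columns of $I_N$, the matrix $R=WMT$ is the $s\times n$ sub-permutation matrix with ones at the positions $(k,c_k)$, $c_k\le n$. So
$$\widehat V=D^{-1}\Phi M=D^{-1}LRT^{-1}$$
has rank profile matrix $R$. By (a), if exactly $k$ selected rows lie in $[i]$, the first $i$ rows of $B=C\widehat V$ span the same space as the first $k$ rows of $\widehat V$. This proves (1).

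Row $l$ of $M$ is $\eta^{-h_l}$ times row $l$ of $\left[\begin{smallmatrix}V\\I_n\end{smallmatrix}\right]$. Hence $\widehat V=V+F\left[\begin{smallmatrix}V\\I_n\end{smallmatrix}\right]$, which proves (2).

Finally, the first $s$ rows of $MT$ are $D\Gamma^{-1}A_{\mathcal I_s,*}T$. Both outer factors are triangular, which proves (3). ∎

### 3.3. How to choose the pivots

Over $\mathbb R$ or $\mathbb C$, we take for $Q$ the orthogonal or unitary factor of a full QR factorization of $M$. Then $\|T\|\le1$, and admissibility means that every $Q_{[k],\mathcal J_k}$ is invertible. Let
$$\tau=2^{(d-1)/2}\eta^{-d}\varepsilon.$$

**Lemma 10.** *Suppose that $\eta\ge2\varepsilon^{1/d}$ and $\mu\eta\le\frac14$, and that the pivots are admissible and satisfy*
$$|\mathcal J_k\cap[j]|\le\operatorname{rank}_\tau Q_{[k],[j]}\quad\text{for all }k\le s,\ j\le n.\tag{2}$$
*Then $B$ is an $\varepsilon$-rounding of $A$, and $\|A-B\|\le\mu\eta+2\|F\|$.*

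*Proof.* Suppose that exactly $k$ selected rows lie in $[i]$. By Lemma 9(1), $\operatorname{rank}B_{[i],[j]}=|\mathcal J_k\cap[j]|$, which is $0$ if $k=0$. For $k\geq1$, Lemmas 9(3) and 8(c) give
$$\sigma_l(Q_{[k],[j]})\le(\tau/\varepsilon)\,\sigma_l(A_{[i],[j]})\quad\text{for all }l.$$
So $\operatorname{rank}_\tau Q_{[k],[j]}\le\operatorname{rank}_\varepsilon A_{[i],[j]}$, and $B$ is a rounding. The bound follows from Lemmas 9(2) and 8(b), as $\frac54\sqrt2<2$. ∎

We use two facts from Lyons (2003, §§5–6). Let $X$ be a $k\times N$ matrix with orthonormal rows.

* The weights $|\det X_{*,\mathcal J}|^2$ define the law of a random $k$-subset $\mathcal J$ of $[N]$. For every set $\mathcal H$, $\Pr(\mathcal H\subseteq\mathcal J)=\det\big((X_{*,\mathcal H})^*X_{*,\mathcal H}\big)$.
* If a further orthonormal row is appended to $X$, the two random subsets can be coupled so that the new one contains the old one.

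Composing these couplings gives a random chain $\mathcal J_1\subset\dots\subset\mathcal J_s$ with
$$\Pr(\mathcal J_k=\mathcal J)=|\det Q_{[k],\mathcal J}|^2\quad\text{for every }k.$$
The corresponding pivots are admissible with probability one.

*Proof of Theorem 5.* It suffices to show $\|A-B\|\le12\mu\varepsilon^{1/d}$ when $\|A\|\le1$. Put $\eta=3\varepsilon^{1/d}$. If $\mu\eta\ge\frac14$, take $B=0$. Otherwise draw the pivots as above.

We first bound $F$. For $l>k$, Cramer's rule gives
$$|\Phi_{kl}|=\frac{|\det Q_{[k-1]\cup\{l\},\mathcal J_k}|}{|\det Q_{[k],\mathcal J_k}|}.$$
By the Cauchy–Binet formula,
$$\mathbb E|\Phi_{kl}|^2\le\sum_{|\mathcal J|=k}|\det Q_{[k-1]\cup\{l\},\mathcal J}|^2=1.$$
In each column of $F$ the exponents $h_k-h_l$ are distinct positive integers. Since $\eta<\frac14$,
$$\mathbb E\|F\|_F^2\le\frac{N\eta^2}{1-\eta^2}\le\tfrac{16}{15}\mu^2\eta^2.$$
By Markov's inequality, $\|F\|>\sqrt2\,\mu\eta$ has probability at most $8/15$.

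We next bound the probability that (2) fails. For $0\le a<k\le s$, let $j$ be the largest index in $[n]$ with $\operatorname{rank}_\tau Q_{[k],[j]}\le a$, if there is one. If (2) fails, then $|\mathcal J_k\cap[j]|>a$ for one of these pairs $(k,a)$. For a fixed pair this event has probability at most
$$\sum_{\mathcal H\subseteq[j],\ |\mathcal H|=a+1}\det\big((Q_{[k],\mathcal H})^*Q_{[k],\mathcal H}\big).$$
This sum is the elementary symmetric polynomial of degree $a+1$ in the $k$ squared singular values of $Q_{[k],[j]}$. All these singular values are at most $1$, and at most $a$ of them exceed $\tau$. So the sum is at most $\binom k{a+1}\tau^2$. Summing over $(k,a)$, condition (2) fails with probability at most
$$2^{s+1}\tau^2\le2^{d+1}\,2^{d-1}\,9^{-d}\le\tfrac49.$$

Since $\frac8{15}+\frac49<1$, some admissible pivots satisfy both (2) and $\|F\|\le\sqrt2\,\mu\eta$. Lemma 10 gives a rounding with $\|A-B\|\le(1+2\sqrt2)\mu\eta\le12\mu\varepsilon^{1/d}$. ∎

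## 4. An algorithm for the rounding

Ordinary partial pivoting can replace the random chain, at the price of its usual growth factor. We count exact arithmetic operations, comparisons and root extractions, and make no claim about floating point errors.

**Algorithm 1** (Rounding).

*Input:* a real or complex $m\times n$ matrix $A$ with $\|A\|\le1$, a tolerance $\varepsilon>0$, and $r\ge\operatorname{rank}_\varepsilon A$. The matrix is transposed if needed, as in Section 3.2.

*Output:* an $\varepsilon$-rounding $B$ and its rank profile matrix.

1. Set $\eta=4(\mu\varepsilon)^{1/d}$. If $d\,2^{d+1}\mu\eta\ge1$, return $B=\mathcal R_B=0$.
2. Compute $A=CV+Z$ as in Lemma 8.
3. Compute the factor $Q$ of a QR factorization of $M$, in product form.
4. Run Gaussian elimination on $Q_{[s],*}$, row by row. In row $k$, take for $c_k$ the position of an entry of largest modulus.
5. Return the matrix $B$ of (1), and the positions $(i_k,c_k)$ with $c_k\le n$.

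**Theorem 11.** *Algorithm 1 is correct, uses $O(mnd)$ operations, and achieves*
$$\|A-B\|\le8d\,2^d\,(m+n)^{\frac12+\frac1{2d}}\,\varepsilon^{1/d}.$$

*Proof.* The right-hand side equals $d\,2^{d+1}\mu\eta$, so a return at step 1 is correct. Otherwise $\mu\eta<\frac14$.

In step 4, the reduced row $k$ is $Q_{k,*}$ plus a combination of earlier rows of $Q$. These rows are orthonormal, so the reduced row is nonzero and has the same norm as its vector of coefficients. After division by the pivot, this norm is at most $\sqrt N$.

Ordering the columns as $c_1,\dots,c_k$, we thus have $\Lambda Q_{[k],\mathcal J_k}=U$. Here the rows of $\Lambda$ have norm at most $\mu$, and $U$ is unit upper triangular with entries of modulus at most $1$. The absolute row and column sums of $U^{-1}$ are at most $2^{k-1}$. Therefore
$$\|(Q_{[k],\mathcal J_k})^{-1}\|\le\gamma:=2^{d-1}\sqrt d\,\mu.$$
It follows that $Q_{[k],[j]}$ has at least $|\mathcal J_k\cap[j]|$ singular values that are at least $1/\gamma$. Since $\tau\gamma=2^{-3/2}\sqrt{d/2^d}<1$, condition (2) holds.

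Each row of $\Phi$ has norm at most $\gamma$, so $\|F\|\le\eta\sqrt s\,\gamma\le d\,2^{d-1}\mu\eta$. Lemma 10 gives $\|A-B\|\le(1+d\,2^d)\mu\eta$, which is within the stated bound.

Step 2 costs $O(mnd)$. For step 3, move the identity block of $M$ to the top. The $j$-th Householder reflector then acts only on row $j$ of this block and on the $s$ other rows. On the columns not yet processed, these $s$ rows equal $K\cdot DV$ for some $s\times s$ matrix $K$. Computing the next reflector and updating $K$ cost $O(s^2)$, so all the reflectors cost $O(ns^2)$.

Any row or column of $Q$ is then obtained in $O(ns)$ operations, and we need only the rows $[s]$ and the columns $\mathcal J_s$. The pivots, $\Phi$ and $\Phi M$ cost $O(ns^2)$, and the product by $C$ costs $O(mns)$. As $s\le d\le\min(m,n)$, the total is $O(mnd)$. ∎

## 5. Rounding over a discrete valuation ring

The construction of Section 3.2 applies here too. The pivots are now read from a rank profile matrix over the residue field.

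*Proof of Theorem 6.* Let $e=\lceil t/d\rceil-1$ and $\eta=\pi^e$, so that $de<t$. We call a matrix *integral* if its entries lie in $\mathcal O$.

*Row selection.* We construct integral matrices with $A=CV+Z$ that satisfy Lemma 8(a), with $\Gamma$ invertible over the fraction field, and such that
$$Z\equiv0\pmod{\pi^{e+1}},\qquad\eta^dD\Gamma^{-1}\text{ is integral}.\tag{3}$$
If $d=m$, take $V=A$, $C=I$ and $Z=0$.

Otherwise $d=r+1$. Scan the rows of $A$, keeping the rows of $V$ part of a basis of $\mathcal O^n$. Write the current row as a combination of the rows of $V$, plus a vector $z$ in a complementary summand. If $z\equiv0\pmod{\pi^{e+1}}$, store it in $Z$. If not, write $z=\pi^av$ with $a\le e$ and $v\not\equiv0\pmod\pi$, select the row, and append $v$ to $V$.

The diagonal entries of $\Gamma$ divide $\eta$. By forward substitution, $\eta^k$ times row $k$ of $\Gamma^{-1}$ is integral. If $s\ge d$, the first $d$ selected rows would have $d$ invariant factors dividing $\pi^{de}$. This contradicts $\operatorname{rank}_{\pi^t}A\le d-1$. Hence $s+1\le d$, and (3) follows since $h_k+k=s+1$.

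*Pivots.* Let $E_j$ be the intersection of $\mathcal O^N$ with the span of the first $j$ columns of $M$ over the fraction field. The $E_j$ form a chain of direct summands. So there is $Q\in\mathrm{GL}_N(\mathcal O)$ whose first $j$ columns are a basis of $E_j$ for every $j\le n$. Its first $n$ columns are $MT$, with $T$ upper triangular and integral.

Denote reduction modulo $\pi$ by a bar, and write $\overline Q=L\Pi U$ with $\Pi=\mathcal R_{\overline Q}$. Multiplying $Q$ on the right by an upper triangular lift of $U^{-1}$, we may assume that $\overline Q=L\Pi$. Let $c_k$ be the column of the $1$ in row $k$ of $\Pi$.

Row $c_k$ of $\overline Q^{-1}$ is row $k$ of the lower triangular matrix $L^{-1}$. Thus the pivots are admissible, $\Phi$ is integral, and $\overline\Phi=[\,I_s\ \ 0\,]$. By (1), $F\equiv0\pmod{\pi^{e+1}}$. Lemma 9(2) then shows that $B$ is integral and $B\equiv A\pmod{\pi^{e+1}}$.

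*Ranks.* Suppose that exactly $k$ selected rows lie in $[i]$. By Lemma 9(1) and the definition of $\Pi$,
$$\operatorname{rank}B_{[i],[j]}=|\mathcal J_k\cap[j]|=\operatorname{rank}\overline Q_{[k],[j]}.$$
Choose $A'\equiv A_{[i],[j]}\pmod{\pi^t}$ of rank $\operatorname{rank}_{\pi^t}A_{[i],[j]}$, and substitute $A'$ for $A$ in the right-hand side of Lemma 9(3). The result has rank at most $\operatorname{rank}A'$. By (3), it is congruent to $Q_{[k],[j]}$ modulo $\pi^{t-de}$, hence modulo $\pi$. Therefore $\operatorname{rank}\overline Q_{[k],[j]}\le\operatorname{rank}A'$, and $B$ is a rounding. ∎

## 6. Relations with matrix Schubert varieties

### 6.1. Distance to a prescribed rank profile

We return to $\mathbb R$ or $\mathbb C$. For an $m\times n$ partial alternating sign matrix $R$, let
$$X_R=\{B:\operatorname{rank}B_{[i],[j]}\le\rho_R(i,j)\text{ for all }i,j\},\qquad\delta_R(A)=\max_{i,j}\,\sigma_{\rho_R(i,j)+1}(A_{[i],[j]}).$$
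These sets are the alternating sign matrix varieties of Weigandt (2018). For a sub-permutation matrix $R$ they are the matrix Schubert varieties of Fulton (1992). By the Eckart–Young theorem, $\delta_R(A)$ is the largest spectral distance from $A$ to any one of the rank conditions.

**Corollary 12.** *With $d=\min(\rho_R(m,n)+1,m,n)$, every matrix $A$ satisfies*
$$\delta_R(A)\le\operatorname{dist}(A,X_R)\le12\sqrt{m+n}\;\delta_R(A)^{1/d}\,\|A\|^{1-1/d}.$$

*Proof.* The lower bound holds because $X_R$ satisfies each condition. If $\delta_R(A)=0$, then $A\in X_R$. Otherwise apply Theorem 5 with $\varepsilon=\delta_R(A)$, noting that every $\varepsilon$-rounding lies in $X_R$. ∎

### 6.2. When is no precision lost?

Let $R$ be a sub-permutation matrix. Its *diagram* is the set of positions $(i,j)$ such that $R_{[i],[j]}$ has zero last row and zero last column. Two ones of $R$ form an *inversion* if one lies strictly north-east of the other. The matrix $R$ is *vexillary* if $R_{[i],[j]}$ contains no inversion for any $(i,j)$ in the diagram (see Lee, Park and Yeon, 2025, Lemma 2.6). For permutations, this means avoiding the pattern $2143$.

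**Theorem 13.** *Let $R$ be a sub-permutation matrix.*

1. *If $R$ is vexillary, then $\operatorname{dist}(A,X_R)=\delta_R(A)$ for all $A$.*
2. *Otherwise, for every $0<\eta\le1$, there is a real matrix $A$ with $\|A\|\le2$, $\delta_R(A)\le\eta^2$ and $\operatorname{dist}(A,X_R)\ge\eta/10$.*

*Proof.* (1) A position $(i,j)$ of the diagram is *essential* if neither $(i+1,j)$ nor $(i,j+1)$ is in the diagram. The conditions at essential positions suffice to define $X_R$ (Fulton, 1992; Miller and Sturmfels, 2005, Ch. 15).

Suppose that $(i,j)$ is essential and that $(i',j')$ is in the diagram, with $i<i'$ and $j<j'$. Then row $i+1$ has a $1$ in a column at most $j$, and column $j+1$ has a $1$ in a row at most $i$. These form an inversion in $R_{[i'],[j']}$, which is excluded. So the essential positions $(i_a,j_a)$ can be listed with $i_a$ nondecreasing and $j_a$ nonincreasing.

The rest is the Hankel-norm approximation argument, included for completeness. Fix $\delta>\delta_R(A)$. On row vectors supported on $[i_a]$, consider the Hermitian form
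$$f_a(w)=\delta^2\|w\|^2-\|wA_{*,[j_a]}\|^2.$$
It has at least $i_a-\rho_R(i_a,j_a)$ positive eigenvalues, and $f_{a+1}\ge f_a$ on the domain of $f_a$. A positive definite subspace extends to one of maximal dimension. We thus obtain subspaces $W_1\subseteq W_2\subseteq\cdots$ such that $f_a$ is positive definite on $W_a$ and $\dim W_a\ge i_a-\rho_R(i_a,j_a)$.

Arveson's formula (1975) states that, for increasing orthogonal projections $P_a$ and decreasing orthogonal projections $P'_a$,
$$\min\{\|A-B\|:P_aBP'_a=0\text{ for all }a\}=\max_a\|P_aAP'_a\|.$$
Apply it to the projections onto $W_a$ and onto the first $j_a$ coordinates. It gives $B$ with $\|A-B\|\le\delta$ and $W_aB_{*,[j_a]}=0$ for all $a$. Hence $B\in X_R$.

(2) There are rows $i_1<i_2<i_3$ and columns $j_1<j_2<j_3$, with $(i_3,j_3)$ in the diagram, on which $R$ restricts to the matrix $P$ below:
$$P=\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad G=\begin{bmatrix}\eta^2&\eta&0\\\eta&1&0\\0&0&1\end{bmatrix}.$$
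Let $R'$ be $R$ with these three rows and three columns set to zero, and let $A$ be $R'$ with $G$ placed at their intersections. Then $\|A\|\le2$. Since $G$ has rank $2$, we have $\operatorname{rank}_{\eta^2}G_{[a],[b]}\le\operatorname{rank}P_{[a],[b]}$ for all $a,b$. Hence $\delta_R(A)\le\eta^2$.

Suppose that $B\in X_R$ and $\|A-B\|\le c\eta$, with $c=1/10$. Consider the two sets of positions

* $\mathcal P_1$, the ones of $R'$ in $[i_1]\times[j_1]$;
* $\mathcal P_3$, the ones of $R'$ in $[i_3]\times[j_3]$, together with $(i_2,j_2)$ and $(i_3,j_3)$.

For $a\in\{1,3\}$ we have $|\mathcal P_a|=\rho_R(i_a,j_a)$. The sub-matrix $Y_a$ of $B$ on the rows and columns of $\mathcal P_a$ is within $c$ of a permutation matrix, so it is invertible. The rank condition at $(i_a,j_a)$ therefore forces
$$B_{i_1j_1}=u_aY_a^{-1}v_a,$$
where $u_a$ and $v_a$ are the corresponding parts of row $i_1$ and column $j_1$ of $B$.

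For $a=1$, both vectors have norm at most $c\eta$, so $|B_{i_1j_1}|\le c^2\eta^2/(1-c)=\eta^2/90$. For $a=3$, the same expression evaluated at $A$ equals $\eta^2$, so
$$|B_{i_1j_1}-\eta^2|\le\Big(\frac{(1+c)^2}{1-c}-1\Big)\eta^2<\frac{\eta^2}2.$$
These two bounds are incompatible. ∎

**Remark 14.** Even for sub-permutation matrices, the exponent in Corollary 12 is of the right order in the worst case. Let $g\ge2$ and $A=A_g(\eta)\otimes I_2$. Its rank profile matrix does not depend on $\eta>0$ and has leading block $I_2$. Exchange the first two rows of this rank profile matrix, and call the result $R$. Only the rank at $(1,1)$ changes, so $\delta_R(A)=\eta^g$. Moreover $\operatorname{rank}R\le2g-2$.

Let $B\in X_R$ be within $c\eta$ of $A$, and cut it into $2\times2$ blocks $B^{(a,b)}$. For small $c$, the rank-two conditions give
$$B^{(a-1,1)}=B^{(a-1,\,g+2-a)}\big(B^{(a,\,g+2-a)}\big)^{-1}B^{(a,1)}\qquad(2\le a\le g).$$
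Thus $\eta^{-g}B^{(1,1)}$ is a product of $2g-1$ matrices, each within $O(c)$ of $I_2$. When $c$ is small in terms of $g$ alone, this contradicts $B_{11}=0$. So no exponent above $1/g$ is valid for this $R$, while Corollary 12 gives the exponent $1/(2g-1)$.
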